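# The Exact DoS Duration Threshold for Single-Output Linear Systems with Interval Quantizers under a Cumulative Attack Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Denial-of-Service (DoS) can be tolerated when the current output of a noise-free linear plant is quantized by an adaptive partition into $M$ intervals. Acknowledgments and an initial state bound are available, and the DoS duration is bounded on average from time zero. For every unstable, stabilizable and observable single-output plant, we give a closed-form necessary and sufficient condition for exponential convergence. Jordan blocks and eigenvalue cycles are allowed. The condition involves the stable eigenvalues, and the number of levels needed can grow exponentially with the number of stable modes. For multi-output plants with box-shaped cells, the same condition is sufficient. It is also necessary if there are no eigenvalue cycles and each output alone observes the plant.

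## 1. Introduction

A feedback loop closed over a digital network has to work with quantized measurements, and an attacker may prevent some of them from arriving. Following De Persis and Tesi [2], such DoS attacks are commonly described by bounds on their duration and frequency. A basic question is how these bounds trade off against the number of quantization levels.

Wakaiki, Cetinkaya, and Ishii [13] studied this question for output feedback. Their encoder divides a hypercube in the output space into boxes and reports the box containing the current output. They obtained exponential convergence under conditions such as

$$\nu_d<\frac{\log(1/\vartheta)}{\log(\vartheta_a/\vartheta)},\tag{1.1}$$

where $\nu_d$ bounds the fraction of attacked time-steps, and $\vartheta,\vartheta_a$ are the zooming factors of their scheme. Their duration constraint is *cumulative*: it is imposed only on intervals that start at time zero, so the attacker may save its budget. They also noted, when deriving initial state bounds, that periodic attacks can hide part of the state if ratios of eigenvalues are roots of unity.

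Sufficient conditions of the type (1.1) were later obtained for deadbeat controllers [7] and self-triggered sampling [8]. For encoders that see the whole state, Feng et al. [4] gave a data rate condition involving only the unstable eigenvalues. Without attacks, the best convergence rate for general encoders is due to Nair and Evans [9], and Casini, Garulli, and Vicino [1] studied how many adaptive output thresholds keep a set-membership estimate bounded. For unquantized outputs and random losses, the effect of roots of unity, called *eigenvalue cycles*, was analyzed by Park and Sahai [10]. These works leave open how far (1.1) can be improved by schemes that quantize the current output.

In this paper, we answer this question for noise-free, unstable, stabilizable and observable single-output plants, assuming acknowledgments and a known initial bound. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the plant, and define $\theta$ by $\prod_j\max\{1,|\lambda_j|/\theta\}=M$. Some scheme with $M$ intervals achieves exponential convergence under the cumulative duration constraint if and only if

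$$\theta<1\quad\text{and}\quad \nu_d<\min_{r\ge1}\; d_r\,\frac{\log(1/\theta)}{\log(r/\theta)}.\tag{1.2}$$

Here $r$ runs over the moduli of the unstable eigenvalues, and $d_r$ is the least fraction of time-steps at which a mode of modulus $r$ appears in the output.

First, we construct a scheme that works under (1.2), for any number of outputs. The difficulty is that the attacker can make the uncertainty set long in directions that are seen at different time-steps. We handle these directions together by placing the thresholds at quantiles of a mixture over many scales.

Next, we prove necessity, for one output and for several outputs under Assumption 3.1 below. An interval quantizer cannot resolve a fast mode below the uncertainty of the other modes in the same output. Preparing for a long attack therefore forces it to spend symbols on modes that would have decayed by themselves.

Section 2 describes the setting, and Section 3 states the results. Sections 4 and 5 prove sufficiency and necessity. Section 6 revisits the numerical example of [13].

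**Notation.** The Euclidean norm is $|\cdot|$, its induced norm is $\|\cdot\|$, and its closed unit ball is $\mathbb B$. The maximum norm is $|\cdot|_\infty$, and $\varrho(A)$ is the spectral radius. Sums and differences of sets are Minkowski operations. We write $\log^+a=\max\{0,\log a\}$ and $\mathbb Z_\zeta=\mathbb Z/\zeta\mathbb Z$. A *box* is a product of intervals, which need not be bounded or closed. Statement numbers in [13] refer to its arXiv version.

## 2. Networked control system and DoS attack

### 2.1. Networked control system

The plant is

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,$$

with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^p$. The rows of $C$ are $c_1,\dots,c_p$.

**Assumption 2.1 (Plant).** The pair $(A,B)$ is stabilizable, $(C,A)$ is observable, and $\varrho(A)\ge1$. A bound $E_0>0$ with $|x_0|_\infty\le E_0$ is known.

As in [13], the input channel is ideal and every delivered symbol is acknowledged at once. Both ends thus know the *history*, which lists the past attacks and the symbols delivered so far.

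**Definition 2.2 (Scheme with $M$ boxes).** Let $M\ge2$ be an integer. At each time $k$, the history determines a partition of $\mathbb R^p$ into at most $M$ boxes. The index of the box containing $y_k$ is delivered unless $k$ is attacked. The input $u_k$ is an arbitrary function of the updated history.

The schemes in [13, Section 3] have this form with $M=N^p$, where $N$ is their quantization level, once the outer boxes are extended to infinity. Nonuniform quantizers and nonlinear controllers are also included. Disconnected cells and encoders that store unquantized outputs are excluded.

Let $X_k$ be the set of values of $x_k$ compatible with the history before time $k$. It is nonempty, bounded and convex. Known inputs only translate $X_k$ and the predicted outputs, so they can be absorbed into the positions of the boxes.

### 2.2. DoS attack

Let $\Phi_d(k)$ count the attacked time-steps in $[0,k)$, and let $\Phi_f(k)$ count their maximal runs. Fix $\Pi_d\ge0$ and $\nu_d\in[0,1]$. An attack is *admissible* if

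$$\Phi_d(k)\le\Pi_d+\nu_dk\qquad\forall k\ge0.\tag{2.1}$$

We impose the frequency constraint of [13],

$$\Phi_f(k)\le\Pi_f+\nu_fk\qquad\forall k\ge0,\tag{2.2}$$

with $\Pi_f\geq 0$, only where it is mentioned.

A scheme achieves *exponential convergence* if there are $\Omega\ge1$ and $\gamma\in(0,1)$ such that $|x_k|\le\Omega E_0\gamma^k$ for all $k$, all $|x_0|_\infty\le E_0$, and all admissible attacks.

## 3. Exact condition for exponential convergence

### 3.1. Main result

List the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ with multiplicity. Let $\theta\in(0,\varrho(A))$ be the unique solution of

$$\prod_{j=1}^n\max\{1,|\lambda_j|/\theta\}=M.$$

This is the optimal attack-free convergence rate found in [9].

The letter $r$ always denotes the modulus of a nonzero eigenvalue. Let $\mathcal E_r\subset\mathbb R^n$ be the spectral subspace for the eigenvalues of modulus $r$, and let $P_r$ be its spectral projection. Define

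$$d_r:=\min_{0\ne v\in\mathcal E_r}\ \lim_{k\to\infty}\frac{\#\{0\le j<k: CA^jv\ne0\}}{k}.$$

Section 3.3 shows that the limit exists, that $d_r>0$, and that finitely many rank tests determine $d_r$. The same quantity, defined cycle by cycle, governs the critical erasure probability in [10]. Finally, set

$$\gamma_r:=\theta\,(r/\theta)^{\min\{1,\nu_d/d_r\}}\quad(r>\theta),\qquad \gamma_*:=\max_{r>\theta}\gamma_r.$$

The next assumption is used only for necessity.

**Assumption 3.1 (Outputs).** At least one of the following holds:

1. $p=1$.
2. Each pair $(c_i,A)$ is observable, and no ratio of two distinct nonzero eigenvalues of $A$ is a root of unity.

**Theorem 3.2.** *Let Assumption 2.1 hold.*

*(a) For every $\gamma>\gamma_*$, there are a rule for choosing $M$ boxes and a constant $\Omega$ such that $\operatorname{diam}X_k\le\Omega E_0\gamma^k$ for all $k$, all initial states, all admissible attacks, and every control law.*

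*(b) Let Assumption 3.1 also hold, and let $r>\theta$ and $0<\gamma<\gamma_r$. For every scheme with $M$ boxes, there are an admissible attack and an initial state $|x_0|_\infty\le E_0$ such that $|x_k|>\gamma^k$ for infinitely many $k$. The attack can be chosen to satisfy (2.2) as well if $\nu_f\ge\nu_d$, or if $d_r=1$ and $\nu_f>0$.*

**Corollary 3.3.** *Under Assumption 2.1, condition (1.2) is sufficient for some scheme with $M$ boxes to achieve exponential convergence. If Assumption 3.1 also holds, then it is necessary.*

*Proof.* We have $\theta\le\gamma_r\le r$. Hence $\gamma_*<1$ holds exactly when $\theta<1$ and $\gamma_r<1$ for all $r\ge1$, which is (1.2).

Suppose that $\gamma_*<1$, and use (a) with $\gamma<1$. Take any $\hat x_k\in X_k$ and set $u_k=-K\hat x_k$, where $A-BK$ is Schur stable. Then $x_{k+1}=(A-BK)x_k+BK(x_k-\hat x_k)$ is a stable system with exponentially decaying input. If instead $\gamma_*\ge1$, then (b) applies to every $\gamma<1$ and rules out exponential convergence. ∎

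### 3.2. Consequences

**Corollary 3.4.** *Let Assumptions 2.1 and 3.1 hold, and let $\nu_d<1$. Suppose that no ratio of two distinct eigenvalues of modulus at least one is a root of unity. Then exponential convergence is achievable if and only if*

$$M>\prod_{j=1}^n\max\Big\{1,\ |\lambda_j|\,\varrho(A)^{\nu_d/(1-\nu_d)}\Big\}.\tag{3.1}$$

*This remains true if the attacks must also satisfy (2.2) with any given $\nu_f>0$.*

*Proof.* Observability and Lemma 3.7 below give $d_r=1$ for $r\ge1$. Thus $\gamma_*<1$ is equivalent to $\gamma_{\varrho(A)}=\theta^{1-\nu_d}\varrho(A)^{\nu_d}<1$, which is (3.1) by the definition of $\theta$. For the last claim, use Theorem 3.2(b) with $r=\varrho(A)$. ∎

**Example 3.5 (Stable modes cost levels).** An encoder that stores outputs learns $x_0$ after $n$ steps. It can then send successive refinements of the unstable modal coordinates of $x_0$, repeating lost symbols. At least $(1-\nu_d)k-\Pi_d-n$ of these arrive by time $k$, so

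$$M>\prod_j\max\{1,|\lambda_j|\}^{1/(1-\nu_d)}\tag{3.2}$$

suffices. This is the discrete-time counterpart of the bound in [4].

Now take a single-output plant satisfying Assumption 2.1, with the eigenvalue $2$ and $n-1$ distinct eigenvalues in $(3/4,1)$. Without attacks, three intervals suffice. For $\nu_d=1/2$, five symbols satisfy (3.2), but (3.1) requires more than $4(3/2)^{n-1}$ intervals.

**Example 3.6 (Eigenvalue cycles).** Consider the single-output plants of [13, Assumption 4.5]. Their eigenvalues are simple and form blocks $\lambda_{(j)}e^{2\pi ia/\zeta_j}$, where $a$ takes $n_j$ distinct values modulo $\zeta_j$. Each $\zeta_j$ is one or a prime, and no $\lambda_{(j)}/\lambda_{(j')}$ with $j\ne j'$ is a root of unity. Then

$$d_r=\min_{j:\,|\lambda_{(j)}|=r}\frac{\zeta_j-n_j+1}{\zeta_j}.$$

To see this, use (3.3) below with a common multiple $\zeta$ of the $\zeta_j$. The subspace $U_S\cap\mathcal E_r$ is nonzero exactly when its complexification contains an eigenvector of $A^\zeta$, that is, a nonzero vector from one block. The output of such a vector is $\lambda_{(j)}^k$ times a nontrivial combination of $n_j$ characters of $\mathbb Z_{\zeta_j}$. All minors of a Fourier matrix of prime order are nonzero [3], so the largest possible number of zeros per period is $n_j-1$.

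For a single block of modulus $r\ge1$, condition (1.2) becomes

$$\nu_d<\frac{\zeta_1-n+1}{\zeta_1}\Big(1-\frac{n\log r}{\log M}\Big).$$

For instance, $A=\operatorname{diag}(2,-2)$ with $C=[1\ \ 1]$ tolerates no $\nu_d\ge1/2$, whatever $M$ is. The statement in [13, Remark 3.14] that observability allows every $\nu_d<1$ therefore needs the additional hypothesis that $d_r=1$ for all $r\ge1$.

### 3.3. Auxiliary results

In this subsection, $A$ is invertible and $(C,A)$ is observable. For a singular matrix, the results apply to its restriction to $\operatorname{im}A^n$. We use the following uniform version of the Skolem–Mahler–Lech theorem.

**Lemma 3.7 (Schmidt [11]).** *There is an integer $Z=Z(n)$ with the following property. Let $\alpha_i$ be nonzero complex numbers, no two of which have a root of unity as their ratio, and let $q_i$ be polynomials with $\sum_i(\deg q_i+1)\le n$. Then $j\mapsto\sum_iq_i(j)\alpha_i^j$ either vanishes identically or has at most $Z$ integer zeros.*

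Fix $\zeta\in\mathbb N$ such that $(\lambda_i/\lambda_j)^\zeta=1$ whenever $\lambda_i/\lambda_j$ is a root of unity. In case 2 of Assumption 3.1, take $\zeta=1$. Lemma 3.7 applies to every sequence $j\mapsto c_iA^{\ell+j\zeta}v$. For $S\subset\mathbb Z_\zeta$, define

$$U_S:=\{v: CA^kv=0\text{ for all }k\ge0\text{ with }k\bmod\zeta\in S\},\qquad \delta_S:=1-\#S/\zeta.$$

On each residue class, $CA^kv$ vanishes either always or finitely often. Hence the limit defining $d_r$ exists, and

$$d_r=\min\{\delta_S: U_S\cap\mathcal E_r\ne\{0\}\}>0.\tag{3.3}$$

The subspace $U_S$ is invariant under $A^\zeta$, and $P_r$ is a polynomial in $A^\zeta$. Thus $P_rU_S=U_S\cap\mathcal E_r$. For $\rho>0$, put

$$h_\rho(S):=\sum_r\dim(U_S\cap\mathcal E_r)\log^+(r/\rho),\qquad h_\rho:=h_\rho(\emptyset),\qquad R:=\log M.$$

By the definition of $\theta$, we have $h_\theta=R$. The next four lemmas are proved in the appendix.

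**Lemma 3.8.** *For all $S$ and $\rho$, we have $h_\rho(S)\le\delta_Sh_\rho$.*

Below, $Y$ is a nonempty bounded convex set. The *width* of $Y$ along a linear functional $f$ is the length of $f(Y)$.

**Lemma 3.9.** *If $Y$ has width $w>0$ along $f$, and $I$ is an interval of length $\ell$, then $\operatorname{vol}(Y\cap f^{-1}(I))\le(n\ell/w)\operatorname{vol}Y$.*

We measure the size of $Y$ at a scale $s>0$ by

$$\beta_s(Y):=\log\frac{\operatorname{vol}(Y+s\mathbb B)}{\operatorname{vol}(s\mathbb B)}\ge0.$$

**Lemma 3.10.** *Let $\rho,\varepsilon>0$. For every sufficiently large multiple $L$ of $\zeta$, the matrix $T=\rho^{-L}A^L$ has the following property. If $0<\eta\le1/\|T\|$ and*

$$Y-Y\subset U_S+\eta s\mathbb B,\tag{3.4}$$

*then $\beta_s(TY)\le\beta_s(Y)+L(h_\rho(S)+\varepsilon)$.*

Inclusion (3.4) always holds for $S=\emptyset$. To find better sets $S$, fix a multiple $L$ of $\zeta$ and a number $G>1$. For $0\le t<L$, let $w_{t,i}$ be the width of $Y$ along $c_iA^t$. We use the following terms:

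- The scale $s$ is *regular* if no $w_{t,i}$ lies in $[s/G,\,sG]$.
- The time $t$ is *wide* at scale $s$ if $\max_iw_{t,i}>Gs$.
- The time $t$ is *narrow* at scale $s$ if $\min_iw_{t,i}<s/G$.

Among the $J$ scales in

$$\Sigma:=\{G^{3l}: l=0,\dots,J-1\},$$

at most $pL$ are irregular, because the corresponding intervals are disjoint. We also write $F:=\max_{i,\,0\le t<L}|c_iA^t|$.

**Lemma 3.11.** *Given $L$ and $\eta>0$, the following hold for all sufficiently large $G$, every $Y$, and every scale $s$ regular for $Y$.*

*(a) For some $S$ satisfying (3.4), at least $\delta_SL-\zeta Z$ times are wide.*

*(b) Under Assumption 3.1, for some $S$ satisfying (3.4), at most $(1-\delta_S)L+p\zeta Z$ times are narrow.*

## 4. An encoding scheme attaining the bound

By scaling, we take $E_0=1$. We may also take $A$ invertible. Otherwise, we wait $n$ steps and work on $\operatorname{im}A^n$, which preserves $\theta$ and $d_r$ and replaces $\Pi_d$ by $\Pi_d+\nu_dn$.

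### 4.1. Choice of parameters

Fix $\gamma>\gamma_*$, and call $r$ *critical* if $r>\gamma_*$. For every other $r$, we have $\operatorname{diam}P_rX_k=O(\gamma^k)$ without any communication. We may therefore assume that a critical modulus exists.

A critical $r$ satisfies $\gamma_r<r$, so $\nu_d<d_r$ and $(\nu_d/d_r)\log(r/\theta)\le\log(\gamma_*/\theta)$. Take $m$ slightly above the largest value of $\log(r/\theta)/d_r$ over critical $r$, and define the zooming factor

$$\rho(a):=\theta e^{ma}.$$

For a sufficiently small $\varepsilon>0$, we then have

$$\rho(d_r)>r\quad\text{for all critical }r,\qquad \rho(\nu_d+3\varepsilon/R)\le\gamma.\tag{4.1}$$

**Lemma 4.1.** *Suppose that $a=0$, or that $a=d_r$ for a critical $r$ with $U_S\cap\mathcal E_r\ne\{0\}$. Then $h_{\rho(a)}(S)\le R(\delta_S-a)$.*

*Proof.* The case $a=0$ is Lemma 3.8. In the other case, $0<a\le\delta_S$ by (3.3). The function $a'\mapsto h_{\rho(a')}(S)$ is convex, so it is enough to show that it vanishes at $a'=\delta_S$.

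Let $U_S\cap\mathcal E_{r'}\ne\{0\}$. If $r'$ is critical, then $\rho(\delta_S)\ge\rho(d_{r'})>r'$. If not, then $\rho(\delta_S)\ge\rho(d_r)>r>r'$. Hence every term of $h_{\rho(\delta_S)}(S)$ is zero. ∎

Choose a multiple $L$ of $\zeta$ so large that:

- Lemma 3.10 holds with this $\varepsilon$ for $\rho(0)$ and for every $\rho(d_r)$ with $r$ critical;
- $\|A^L|_{\mathcal E_r}\|\le\rho(d_r)^L$ for every critical $r$;
- $\log2+R\zeta Z\le\varepsilon L$.

Set $\eta=\min\{1,\theta^L/\|A^L\|\}$. Choose $G\ge2nF(2M)^L$ large enough for Lemma 3.11, and choose $J\ge pRL/\varepsilon$. Let $s_{\max}=\max\Sigma$.

### 4.2. Encoding and decoding scheme

Time is divided into blocks of length $L$. Both ends keep a zooming variable $\xi_b$, with $\xi_0=1$. At the start of block $b$, they form $Y=Y^{(b)}:=X_{bL}/\xi_b$.

*Update of the zooming variable.* A critical $r$ is *overflowing* if $\operatorname{diam}P_rY>\|P_r\|s_{\max}$. Let $a_b$ be the largest $d_r$ over the overflowing moduli, and let $a_b=0$ if there are none. Set

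$$\xi_{b+1}:=\rho(a_b)^L\xi_b.$$

Thus the scheme zooms out when a critical mode has become large, which may happen long after the attack that caused it.

*Choice of thresholds.* For $0\le t\le L$, let $Y_t\subset Y$ consist of the points compatible with the symbols delivered in the first $t$ steps of the block. For $s\in\Sigma$, define

$$\phi_s(t):=\frac{\operatorname{vol}(Y_t+s\mathbb B)}{\operatorname{vol}(Y+s\mathbb B)}+(2M)^{-t}.$$

Let $\Sigma_t\subset\Sigma$ be the set of scales at which $t$ is wide for $Y$. If $\Sigma_t$ is empty, the trivial partition is used at time $bL+t$. Otherwise, choose $i$ maximizing $w_{t,i}$, put $f=c_iA^t$, and define measures on $\mathbb R$ by

$$\mu_s(I):=\frac{\operatorname{vol}\big((Y_t+s\mathbb B)\cap f^{-1}(I)\big)}{\operatorname{vol}(Y+s\mathbb B)}.$$

They have no atoms. Divide $\mathbb R$ into $M$ intervals of equal mass for the mixture

$$\sum_{s\in\Sigma_t}\mu_s/\phi_s(t).$$

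The encoder reports the interval containing $f(x_{bL}/\xi_b)$. This number is a known affine function of the $i$th coordinate of $y_{bL+t}$, so the rule is allowed by Definition 2.2.

Cutting at quantiles goes back to Horstein [6]. Giving priority to the largest uncertainty, with a potential that records the backlog, is in the spirit of max-weight scheduling [12].

### 4.3. Proof of Theorem 3.2(a)

Let $W_s$ be the number of unattacked times in the block that are wide at scale $s$.

**Lemma 4.2.** *In every block,*

$$\sum_{s\in\Sigma}\big(\beta_s(Y_L)-\beta_s(Y)\big)\le J\log2-R\sum_{s\in\Sigma}W_s.$$

*Proof.* Suppose that the interval $I$ is delivered at step $t$, and let $s\in\Sigma_t$. Then

$$Y_{t+1}+s\mathbb B\subset(Y_t+s\mathbb B)\cap f^{-1}(I+[-sF,sF]).$$

The width of $Y+s\mathbb B$ along $f$ exceeds $Gs$. By Lemma 3.9, the two strips added to $I$ contain at most the fraction $2nF/G\le(2M)^{-t-1}$ of its volume. Therefore

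$$\phi_s(t+1)\le\mu_s(I)+(2M)^{-t}/M.$$

Since $\phi_s(t)=\mu_s(\mathbb R)+(2M)^{-t}$, the choice of the intervals gives

$$\sum_{s\in\Sigma_t}\frac{\phi_s(t+1)}{\phi_s(t)}\le\frac{\#\Sigma_t}{M}.$$

By the arithmetic–geometric mean inequality, $\sum_{s\in\Sigma_t}\log\phi_s$ drops by at least $R\,\#\Sigma_t$. No $\phi_s$ increases at any step. Summing over $t$ proves the claim, because $\phi_s(0)=2$ and $\beta_s(Y_L)-\beta_s(Y)\le\log\phi_s(L)$. ∎

Define $\bar\beta:=J^{-1}\sum_{s\in\Sigma}\beta_s$, and let $D_b$ be the number of attacked steps in block $b$.

**Lemma 4.3.** *In every block,*

$$\bar\beta(Y^{(b+1)})-\bar\beta(Y^{(b)})\le R(D_b-a_bL)+3\varepsilon L.$$

*Proof.* The set $Y^{(b+1)}$ is a translate of $\rho(a_b)^{-L}A^LY_L$.

Let $s$ be regular for $Y$, and take $S$ from Lemma 3.11(a). If $U_S\cap\mathcal E_r=\{0\}$, then (3.4) gives $\operatorname{diam}P_rY\le\|P_r\|s_{\max}$, so $r$ is not overflowing. Hence Lemma 4.1 applies with $a=a_b$. Inclusion (3.4) also holds for $Y_L\subset Y$, and $W_s\ge\delta_SL-\zeta Z-D_b$. Lemma 3.10 now yields

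$$\beta_s(Y^{(b+1)})-\beta_s(Y_L)-RW_s\le R(D_b-a_bL+\zeta Z)+\varepsilon L.\tag{4.2}$$

For an irregular $s$, use $S=\emptyset$ and $W_s\ge0$. This gives (4.2) with an additional term $RL$ on the right.

Average over $\Sigma$ and add the inequality of Lemma 4.2, divided by $J$. The terms other than $R(D_b-a_bL)$ total at most

$$\varepsilon L+(R\zeta Z+\log2)+pRL^2/J\le3\varepsilon L.\qquad∎$$

*Proof of Theorem 3.2(a).* Sum Lemma 4.3 over the first $b$ blocks. Since $\bar\beta\ge0$, constraint (2.1) gives

$$L\sum_{j<b}a_j\le\bar\beta(X_0)/R+\Pi_d+(\nu_d+3\varepsilon/R)\,bL.$$

By (4.1), it follows that $\xi_b=\theta^{bL}\exp\big(mL\sum_{j<b}a_j\big)=O(\gamma^{bL})$.

Let $r$ be critical. If $r$ is overflowing in block $b$, then $\rho(a_b)^L\ge\|A^L|_{\mathcal E_r}\|$, so $\operatorname{diam}P_rY^{(b+1)}\le\operatorname{diam}P_rY^{(b)}$. Otherwise,

$$\operatorname{diam}P_rY^{(b+1)}\le\theta^{-L}\|A^L\|\,\|P_r\|s_{\max}.$$

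Thus $\operatorname{diam}P_rY^{(b)}$ is bounded, and $\operatorname{diam}P_rX_{bL}=O(\gamma^{bL})$. The same estimate holds for noncritical $r$. Within a block, $\operatorname{diam}X_k$ grows by at most the factor $\max_{t<L}\|A^t\|$. All constants are independent of the attack, the initial state, and the inputs. ∎

**Remark 4.4.** The scheme does not use $\Pi_d$. It needs long blocks and volume computations, so it is far more expensive than the coders of [13].

## 5. An attack against every scheme

### 5.1. The uncertainty set cannot stay thin

Counting volume shows that the uncertainty is large in some direction. The attacker needs more, because it must use a direction that grows quickly and is cheap to hide. The next proposition provides all directions at once.

**Proposition 5.1.** *Let $(C,A)$ be observable and satisfy Assumption 3.1. Suppose that all eigenvalues have modulus greater than $\rho>0$ and that $h_\rho>R$. Then there is $\kappa>0$ with the following property.*

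*Take any scheme with $M$ boxes, any history up to a time $k_0$, and any nonempty bounded open convex set $X$ of states at time $k_0$. Suppose that no further attacks occur. Then, for arbitrarily large $k$, some open convex subset of $X$ generates a single history up to time $k$, and its image $X'$ at time $k$ satisfies*

$$X'-X'\supset\kappa\rho^k\mathbb B.$$

*Proof.* Put $\varepsilon=(h_\rho-R)/(2\zeta)$ and $\chi=\log2+Rp\zeta Z$. Choose a multiple $L$ of $\zeta$ so large that Lemma 3.10 holds and, with $T=\rho^{-L}A^L$ and $\kappa=\|T^{-1}\|$,

$$\varepsilon L\ge\chi+1,\qquad\log(2n\kappa)\le-\chi-1.\tag{5.1}$$

Note that $\log|\det T|=Lh_\rho$ and $\mathbb B':=T^{-1}\mathbb B\subset\kappa\mathbb B\subset\mathbb B$. Choose $G\ge8npFM^{2L}$ large enough for Lemma 3.11 with $\eta=1/\|T\|$, and choose $J\ge pL+pRL^2+1$. For a nonempty bounded open convex set $Y$, define

$$\psi_s(Y):=\log\frac{\operatorname{vol}(Y+s\mathbb B)}{\operatorname{vol}Y}\ge0,\qquad\Psi(Y):=\sum_{s\in\Sigma}\psi_s(Y).$$

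Call $Y$ *thin* if $Y-Y$ does not contain $\kappa\mathbb B$.

Let $Y$ be the current set of states at a time $k$, divided by $\rho^k$. The next $L$ symbols split $Y$ into at most $M^L$ convex pieces. Discard those of volume zero, and denote the interiors of the others by $Y^\omega$. The normalized set at time $k+L$ is a translate of $TY^\omega$. We claim that if $Y$ is thin, then

$$\Psi(TY^\omega)\le\Psi(Y)-1\quad\text{for some }\omega.\tag{5.2}$$

*Step 1: Averaging over the pieces.* Let $\Delta_s$ be the average of $\psi_s(TY^\omega)-\psi_s(Y)$ with weights $\operatorname{vol}Y^\omega/\operatorname{vol}Y$. Jensen's inequality gives

$$\Delta_s\le\log\frac{\sum_\omega\operatorname{vol}(Y^\omega+s\mathbb B')}{\operatorname{vol}(Y+s\mathbb B)}.\tag{5.3}$$

The numerator is the integral, over $z\in Y+s\mathbb B'$, of the number of pieces that meet $z+s\mathbb B'$. In particular, $\Delta_s\le RL$ for every $s$.

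*Step 2: Counting at a regular scale.* Let $s$ be regular, with $Q$ narrow times. At every other time $t$, all widths $w_{t,i}$ exceed $Gs$. Over all branches of the block, the faces of the boxes used at these times give at most $4pM^L$ hyperplanes of the form $c_iA^tz=\text{const}$.

By Lemma 3.9, the points $z$ for which $z+s\mathbb B'$ meets a given hyperplane occupy at most the fraction $2nF/G$ of $Y+s\mathbb B'$. The union of these exceptional sets occupies at most the fraction $8npFM^L/G\le M^{-L}$.

For a nonexceptional $z$, two points of $z+s\mathbb B'$ with the same history can produce different symbols only at a narrow time. Hence $z+s\mathbb B'$ meets at most $M^Q$ pieces. The numerator in (5.3) is therefore at most $(M^Q+1)\operatorname{vol}(Y+s\mathbb B')$. With $S$ from Lemma 3.11(b), we obtain

$$\Delta_s\le\log\frac{\operatorname{vol}(Y+s\mathbb B')}{\operatorname{vol}(Y+s\mathbb B)}+R(1-\delta_S)L+\chi.\tag{5.4}$$

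*Step 3: Decrease at a regular scale.* Suppose first that $S\ne\emptyset$. The logarithm in (5.4) equals $\beta_s(TY)-\beta_s(Y)-Lh_\rho$. Lemmas 3.8 and 3.10, together with $1-\delta_S\ge1/\zeta$, give

$$\Delta_s\le-(1-\delta_S)(h_\rho-R)L+\varepsilon L+\chi\le-\varepsilon L+\chi\le-1.$$

Suppose next that $S=\emptyset$. Since $Y$ is thin, some point of $\kappa\mathbb B$ can be separated from $Y-Y$. Thus $Y$ has width at most $\kappa$ along some unit functional. Along this functional, $Y+s\mathbb B'$ has width at most $3\kappa s$, since $s\ge1$, while its superset $Y+s\mathbb B$ has width at least $2s$. By Lemma 3.9, the logarithm in (5.4) is at most $\log(2n\kappa)$. Hence $\Delta_s\le-1$ by (5.1).

*Step 4: Conclusion.* At most $pL$ scales are irregular, so

$$\sum_{s\in\Sigma}\Delta_s\le-(J-pL)+pRL^2\le-1.$$

This proves (5.2). Starting from $X$, follow a piece satisfying (5.2) whenever the current set is thin, and any piece otherwise. Since $\Psi$ is finite and nonnegative, the set fails to be thin infinitely often. ∎

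### 5.2. Proof of Theorem 3.2(b)

If $\nu_d=0$, set $\alpha=0$. Otherwise, take $\alpha>0$ with $\alpha/(1+\alpha)$ slightly below $\min\{1,\nu_d/d_r\}$, so that $d_r\alpha<\nu_d(1+\alpha)$. Since $\gamma<\gamma_r$, we can choose $\alpha$ and then $\rho\in(0,\theta)$ such that

$$\rho\,r^\alpha>\gamma^{1+\alpha}.\tag{5.5}$$

Restrict the initial state to $\mathcal E=\bigoplus_{r'>\rho}\mathcal E_{r'}$. The state then stays in a translate of $\mathcal E$ determined by the history. Volumes, balls and interiors are taken relative to $\mathcal E$ from now on. The restricted pair is observable, satisfies Assumption 3.1, and has $h_\rho>h_\theta=R$. Proposition 5.1 therefore applies. By (3.3), there are a set $S$ with $\delta_S=d_r$ and a unit vector $v\in U_S\cap\mathcal E_r$.

We build the attack in stages. Each stage begins with a closed ball of initial states that share a history up to some time. Let $\Phi^0$ be the number of attacked steps so far. The first stage begins at time zero with any ball in the initial cube.

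*Waiting.* Apply Proposition 5.1 to the image of the interior of the ball. We obtain a time $k$, as large as we wish, and a set $X'$.

*Attacking.* Let $\tau=\lfloor\alpha k\rfloor$. Attack the times $k+j$ with $0\le j<\tau$ and $j\bmod\zeta\notin S$. If $\nu_d=0$, no time is attacked. If $\nu_d>0$ and $k$ is large, then

$$\Phi_d(k+j)\le\Phi^0+d_rj+\zeta\le\nu_d(k+j)\qquad(0\le j\le\tau).$$

Indeed, the last inequality is affine in $j$ and holds at $j=0$ and $j=\alpha k$. Thus (2.1) holds even with $\Pi_d=0$.

*Separating two trajectories.* The set of $x\in X'$ with $x+\kappa\rho^kv\in X'$ is nonempty and open. Two such states produce equal outputs at every unattacked time in $[k,k+\tau)$, because $v\in U_S$. By induction, they share the history and the inputs. At time $k+\tau$, they differ by $\kappa\rho^kA^\tau v$. Since $|A^jv|^{1/j}\to r$, inequality (5.5) shows that this difference has norm greater than $2\gamma^{k+\tau}$ for large $k$. At least one state of each pair therefore satisfies

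$$|x_{k+\tau}|>\gamma^{k+\tau}.\tag{5.6}$$

It follows that (5.6) holds on a subset of $X'$ of positive volume. The history up to time $k+\tau$ splits $X'$ into finitely many convex pieces. Their boundaries have volume zero, and $x_{k+\tau}$ is affine on each piece. Hence there is a smaller closed ball of initial states that share this history and satisfy (5.6). The next stage starts from this ball.

The nested balls have a common point, and its trajectory satisfies (5.6) at the end of every stage.

It remains to check (2.2). We have $\Phi_f(k)\le\Phi_d(k)\le\nu_dk$, which settles the case $\nu_f\ge\nu_d$. If $d_r=1$, then $S=\emptyset$ and each stage adds at most one run of attacks. It then suffices to start the $q$th run after time $q/\nu_f$. ∎

## 6. Numerical example

Consider the two-output batch reactor with the matrices printed in [13, Section 5] and sampling period $0.2$. The values below are rounded.

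The continuous-time eigenvalues are $1.996$, $-1.759$ and $-5.952\pm1.574i$, so the eigenvalues of $A$ have moduli $1.49$, $0.70$, $0.30$ and $0.30$. The ratio of the complex pair is $e^{i\omega}$ for a nonzero algebraic number $\omega$. It is not a root of unity, because $\pi$ is transcendental. The continuous-time observability matrices of the two individual outputs have determinants of absolute value $972$ and $84$. Sampling keeps the eigenvalues distinct and so preserves observability. Thus Corollary 3.4 applies.

| $M$ | $\theta$ | Exact threshold on $\nu_d$ for $M$ boxes | Bound (3.2) for encoders storing outputs |
|---|---|---|---|
| $2$ | $0.745$ | $0.42$ | $0.42$ |
| $4$ | $0.512$ | $0.63$ | $0.71$ |
| $71^2$ | $0.066$ | $0.87$ | $0.95$ |

With $71^2$ boxes, the two designs simulated in [13] guarantee convergence for $\nu_d<0.106$ and for $\nu_d<0.230-2.041\nu_f$. The exact threshold is $0.87$ for every $\nu_f>0$, and one bit per sample already exceeds both guarantees. In the other direction, $\nu_d=0.9$ requires about $17.4$ bits per sample with boxes, compared with $5.8$ bits in (3.2).

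## 7. Conclusion

For noise-free single-output plants satisfying Assumption 2.1, condition (1.2) describes exactly which cumulative DoS duration bounds can be tolerated with $M$ adaptive intervals. It has the same form as the sufficient condition of [13], with optimal zooming factors and a correction $d_r$ for eigenvalue cycles. We have not determined the exact threshold for multi-output plants outside Assumption 3.1. Nor have we determined how much a frequency bound $\nu_f<\nu_d$ helps when the minimum in (1.2) is attained only at moduli with $d_r<1$.

## Appendix A. Proofs of the auxiliary results

*Proof of Lemma 3.8.* We use the averaging argument familiar from Han's inequality [5]. Fix $r$, and let $g(S)$ be the codimension of $U_S\cap\mathcal E_r$ in $\mathcal E_r$. This is the rank on $\mathcal E_r$ of the functionals $c_iA^k$ with $k\bmod\zeta\in S$. Since $A^\zeta U_S=U_S$, we have $U_{S+1}=A^{-1}U_S$, so $g$ is invariant under cyclic shifts.

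For $0\le\ell<\zeta$, put $g_\ell=g(\{0,\dots,\ell\})-g(\{0,\dots,\ell-1\})$. A residue class adds at least as much rank to a subset of its predecessors as to all of them. Hence $g(S)\ge\sum_{\ell\in S}g_\ell$. Observability gives $\sum_\ell g_\ell=\dim\mathcal E_r$. Averaging over the $\zeta$ shifts of $S$ yields $g(S)\ge(1-\delta_S)\dim\mathcal E_r$, that is,

$$\dim(U_S\cap\mathcal E_r)\le\delta_S\dim\mathcal E_r.$$

Multiply by $\log^+(r/\rho)$ and sum over $r$. ∎

*Proof of Lemma 3.9.* Normalize $|f|=1$. Each section $Y\cap f^{-1}(a)$ is the base of two cones in the closure of $Y$ whose heights add up to $w$. Its $(n-1)$-dimensional volume is therefore at most $n\operatorname{vol}(Y)/w$. Integrate over $a\in I$. ∎

*Proof of Lemma 3.10.* Take a maximal subset of $Y$ whose points are more than $2s$ apart. The balls of radius $s$ around these points are disjoint and lie in $Y+s\mathbb B$, so there are at most $e^{\beta_s(Y)}$ of them. Each point of $Y$ differs from one of these points by a vector in $(Y-Y)\cap2s\mathbb B$. By (3.4) and orthogonal projection, this vector lies in $(U_S\cap2s\mathbb B)+\eta s\mathbb B$.

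Consequently, $TY+s\mathbb B$ is covered by at most $e^{\beta_s(Y)}$ translates of $T(U_S\cap2s\mathbb B)+2s\mathbb B$. If $\sigma_j$ are the singular values of $T|_{U_S}$, then each translate has volume at most

$$(4s)^n\prod_j(1+\sigma_j)\le(8s)^n\max_{0\le q\le\dim U_S}\big\|{\textstyle\bigwedge^q}(T|_{U_S})\big\|.$$

Gelfand's formula for the exterior powers of $A^\zeta|_{U_S}$ shows that the maximum is $\exp(Lh_\rho(S)+o(L))$. Since there are finitely many sets $S$, the claim follows for large $L$. ∎

*Proof of Lemma 3.11.* The distance from $v$ to the common kernel of finitely many linear functionals is at most a constant times their largest absolute value at $v$. For fixed $L$, one constant $\Gamma$ serves for all subfamilies of $\{c_iA^t\}_{i,\,t<L}$. Take $G\ge\Gamma/\eta$. Then (3.4) holds whenever $U_S$ contains the common kernel of the functionals with $w_{t,i}<s/G$.

(a) Let $S$ consist of the residue classes that contain more than $Z$ times that are not wide. By regularity, $w_{t,i}<s/G$ for all $i$ at those times. Lemma 3.7 shows that the common kernel lies in $U_S$. Each of the remaining $\delta_S\zeta$ classes contains at least $L/\zeta-Z$ wide times.

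(b) If $p=1$, then a time is narrow exactly when it is not wide, and (a) gives the claim. In case 2 of Assumption 3.1, we have $\zeta=1$. If at most $pZ$ times are narrow, take $S=\emptyset$. Otherwise, some $i$ satisfies $w_{t,i}<s/G$ at more than $Z$ times. By Lemma 3.7 and the observability of $(c_i,A)$, the common kernel is $\{0\}$. We may then take $S=\mathbb Z_1$, for which $\delta_S=0$ and the bound is trivial. ∎
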